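# Influencing a Polarized and Connected Legislature under Majority and Supermajority Rules

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Does polarization help an interest group that needs to win a vote? Das Chaudhury, Leister and Rai (2023) show that ideological polarization raises the group's *expected vote* exactly when its allied party is the more influential one. In their model, with interior voting probabilities, we study the *probability of reaching a quota* $k$, for any quota and any directed network. Suppose the parties' influence differs by an explicit margin. In the baseline model, a relative margin of order $1/n$ suffices when voting probabilities are bounded away from 0 and 1. The winning probability then has at most one turning point in ideological polarization. If the largest attainable expected vote lies in $[k-2,k+1]$ at some level of polarization, relative influence signs the effect at every level. If it stays below this range, the winning probability is single-peaked, and no margin is needed. If it stays above, the winning probability is single-troughed. Interior peaks and troughs both occur. The classification extends to legislatures with both affective polarization and cross-party links.

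## 1. Introduction

Bills pass or fail according to whether they reach a quota. An interest group that expects 55 votes is well placed if it needs 51 and badly placed if it needs 60. In the first case it would like votes to be predictable, and in the second it depends on surprises. Polarization changes both the expected vote and its predictability, so its effect on the outcome cannot be read from the expected vote alone.

Das Chaudhury, Leister and Rai (2023), henceforth DLR, introduce polarized parties into the network model of Battaglini and Patacchini (2018), henceforth BP2018. Their central result (Proposition 2) is that ideological polarization raises the interest group's equilibrium expected vote if and only if its allied party has greater influence. Their Proposition 5 adds affective polarization, assuming no links across parties. They use the expected vote because comparative statics under qualified majority rules are hard to obtain, and they regard it as a proxy for majority voting when all voting probabilities are near one half.

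This paper derives comparative statics under the voting rule itself. Let $W(\sigma)$ be the largest probability of obtaining at least $k$ of the $n$ votes at ideological polarization $\sigma$. Let $Q^*(\sigma)$ be the largest expected vote, which is the quantity DLR compute. We keep their assumption that voting probabilities are interior, but these need not be near one half. Our main result, Proposition 3, requires the influence gap between the parties to exceed an explicit bound (Assumption 3). It gives the following classification.

| Position of $Q^*$ over the admissible range of $\sigma$ | Shape of $W$ over that range |
|---|---|
| Always below $k-2$ | Rises, then falls |
| Always above $k+1$ | Falls, then rises |
| In $[k-2,k+1]$ at least once | Strictly monotone, and increasing if and only if the allied party is more influential |

In the first two rows, either phase may be empty. The last row says that a single level of polarization at which the vote is close makes DLR's criterion valid at all levels. Otherwise the criterion can fail, but the effect of polarization changes direction at most once. Example 1 exhibits both kinds of failure. It also shows that the bound in Assumption 3 cannot be improved by more than a constant factor.

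Two further sets of results complement the classification. First, with no condition on influence, equilibrium is unique and $W$ is single-peaked wherever $Q^*\le k-2$, and $W$ is single-troughed wherever the equilibrium expected vote is at least $k+1$. Second, we allow affective polarization and cross-party links together. The classification survives, and its monotone case is still signed by influence in the absence of affective polarization. For a group that is ahead, we also give conditions under which the winning probability is single-troughed in affective polarization.

**Related literature.** The model and the notion of party influence are due to DLR, whose propositions we number as in arXiv:2205.07486. They note that the arguments in BP2018 (Section V.D) give existence of equilibrium under qualified majority rules. Weighting voters by their pivot probabilities is a standard step. Lindbeck and Weibull (1987) and Snyder (1989) compare expected support with the probability of winning as electoral objectives. Strömberg (2008) shows, using a normal approximation, that a trailing candidate values variance. The same intuition underlies our results, which are exact for finite $n$. Derman, Lieberman and Ross (1974) study a related budget problem for $k$-out-of-$n$ systems without a network.

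Our main tool is Lemma 1, a curvature property of the tail of a sum of independent Bernoulli variables. Its closest published antecedents known to us are Hoeffding (1956), Gleser (1975), and Boland and Proschan (1983); see Tang and Tang (2023) for a survey. Those results compare probability vectors with the same sum. Polarization and payments change the sum, so we need control in every direction. We obtain it from Gårding's (1959) theory of hyperbolic polynomials. We also use Darroch's (1964) theorem on the mode, together with the tilting argument in Pitman (1997).

## 2. Baseline model

There are $n\ge3$ legislators in two nonempty parties, $F$ and $A$. Each votes for policy $f$ or policy $a$. The interest group and party $F$ favor $f$, and party $A$ favors $a$. Put $s_i=1$ for $i\in F$ and $s_i=-1$ for $i\in A$. The weight $g_{ij}\in[0,1]$, with $g_{ii}=0$, measures how susceptible $i$ is to $j$. The network $G=[g_{ij}]$ may be directed and may contain cross-party links.

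### 2.1. Objective of legislators

Legislator $i$ gains $\delta g_{ij}$ from voting like $j$, where $\delta>0$, and loses $\sigma\in[0,\bar\sigma]$ from voting against her party's policy. Voting for $f$ also yields $u(m_i)+\epsilon_i$, where $m_i\geq 0$ is the promised payment. The function $u$ is continuous, strictly increasing and strictly concave, with $u(0)=0$. The private shocks $\epsilon_i$ are independent and uniform on $[-\frac1{2\theta},\frac1{2\theta}]$.

As in DLR, we study interior voting equilibria. The probabilities $q_i$ of voting for $f$ then satisfy
$$q_i=\tfrac12+\theta\Big(u(m_i)+\sigma s_i+\delta\sum_jg_{ij}(2q_j-1)\Big).$$
With $\beta=2\delta\theta$ and $X=(\mathrm{Id}-\beta G)^{-1}$, the solution is
$$q(m,\sigma)=\tfrac12\mathbf 1+\theta X\big(u(m)+\sigma s\big).\tag{1}$$

**[Assumption 1]** The spectral radius of $\beta G$ is less than one.

**[Assumption 2]** The vector (1) lies in $(0,1)^n$ for all feasible $m$ and all $\sigma\in[0,\bar\sigma]$.

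Both assumptions are maintained throughout. The first makes $X$ entrywise nonnegative, with a positive diagonal. The *influence* of legislator $j$ is $I_j=\sum_iX_{ij}$, and that of party $P$ is $I_P=\sum_{j\in P}I_j$.

### 2.2. Objective of the interest group

A payment vector $m\ge0$ is feasible if $\sum_im_i\le M$. Write $\mu(q)=\sum_iq_i$. DLR's Proposition 2 follows from
$$Q^*(\sigma):=\max_m\mu\big(q(m,\sigma)\big)=Q^*(0)+\theta\sigma(I_F-I_A).\tag{2}$$

We instead fix a quota $k\in\{1,\dots,n\}$. Given the payments, votes are independent. Let $S$ be the number of votes for $f$, and define
$$\mathcal P(q)=\Pr(S\ge k),\qquad W(\sigma)=\max_m\mathcal P\big(q(m,\sigma)\big).$$
This covers simple majority, supermajority, and the problem of assembling a blocking minority.

## 3. Equilibrium and comparative statics

The set $Y$ of feasible utility vectors $u(m)$ is compact. It is convex because $u^{-1}$ is convex. Hence the set of attainable probability vectors,
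$$K(\sigma)=\tfrac12\mathbf 1+\theta X(Y+\sigma s),$$
is compact and convex. The map $m\mapsto q(m,\sigma)$ is one-to-one, so we identify an *equilibrium* with a maximizer of $\mathcal P$ on $K(\sigma)$. The value $W$ is continuous by the maximum theorem.

A continuous function on a compact interval is *single-peaked* if it strictly increases up to some point and strictly decreases afterwards. Either part may be empty. This is equivalent to strict quasi-concavity. A function is *single-troughed* if its negative is single-peaked.

Let $S_{-i}$ and $S_{-ij}$ omit the indicated votes. The gradient $\pi$ and Hessian $H$ of $\mathcal P$ are
$$\pi_i=\Pr(S_{-i}=k-1)>0,\qquad H_{ij}=\Pr(S_{-ij}=k-2)-\Pr(S_{-ij}=k-1)\quad(i\ne j),$$
with $H_{ii}=0$. Because its diagonal vanishes, $H$ is indefinite unless it is zero. It is nevertheless definite on directions tangent to a level set, unless the expected vote lies in a window of three votes.

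**Lemma 1.** *Let $q\in(0,1)^n$, and let $h\neq0$ satisfy $\pi\cdot h=0$. If $\mu(q)\le k-2$, then $h^\top Hh<0$. If $\mu(q)\ge k+1$, then $h^\top Hh>0$.*

**Proof outline.** After rescaling, the bordered Hessian of $\mathcal P$ is the Hessian of an elementary symmetric polynomial in $n+1$ variables. It is evaluated at a point whose coordinates are $-1$ and the odds $(1-q_i)/q_i$. When $\mu(q)\le k-2$, this point lies in the polynomial's hyperbolicity cone, which determines the sign. The Appendix gives the full proof. ∎

We will repeatedly use the following consequence.

**(SC)** *Along a nondegenerate segment in $(0,1)^n$ on which $\mu\le k-2$, once the derivative of $\mathcal P$ is nonpositive, it is strictly negative thereafter. In particular, $\mathcal P$ is single-peaked on the segment.*

This holds because the second derivative is negative wherever the first vanishes.

Call $J=X^\top\pi$ the vector of *pivotal influences*, and put $J_P=\sum_{i\in P}J_i$.

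**Proposition 1.** *An equilibrium exists. If $Q^*(\sigma)\le k-2$, it is unique. In that case, a feasible $m$ is the equilibrium payment vector if and only if it maximizes $\sum_iJ_iu(m_i')$ over feasible $m'$, with $J$ held at its value at $q(m,\sigma)$.*

**Proof.** Compactness gives existence. The stated condition says that $\pi(q)\cdot(q'-q)\le0$ for all $q'\in K(\sigma)$. It is necessary because $K(\sigma)$ is convex. If it holds, (SC) gives $\mathcal P(q')<\mathcal P(q)$ for every other $q'\in K(\sigma)$. ∎

### 3.1. Ideological polarization

At fixed payments, polarization moves $q$ in the direction $b=Xs$. We have $\sum_ib_i=I_F-I_A$ and $\pi\cdot b=J_F-J_A$. Since $\pi_i-\pi_j=-H_{ij}(q_i-q_j)$,
$$J_F-J_A=\bar\pi\,(I_F-I_A)-\frac1n\sum_{i<j}H_{ij}(q_i-q_j)(b_i-b_j),$$
where $\bar\pi$ is the average pivot probability. The first term is the effect identified by DLR. The second arises when polarization changes the dispersion of voting probabilities. The two terms can have opposite signs, and both depend on the optimal payments.

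Write $t^+=\max\{t,0\}$. We use three constants, all determined by the primitives.

- $\nu>0$ is the minimum of $\sum_{l\ne i,j}q_l(1-q_l)$ over $i\ne j$, $q\in K(\sigma)$ and $\sigma\in[0,\bar\sigma]$.
- $D$ is the maximum of $\sum_i(q_i'-q_i)^+$ over $q,q'\in K(\sigma)$. It does not depend on $\sigma$.
- $B=\max\{\sum_ib_i^+,\ \sum_i(-b_i)^+\}$.

In the baseline model $X\ge0$. Hence $D=Q^*(0)-n/2$ is the expected number of votes the budget can buy, and $B\le\max\{I_F,I_A\}$.

**Lemma 2.** *Let $q\in K(\sigma)$, and put $\varepsilon(q)=\big(|\mu(q)-k+\frac12|+\frac32\big)/\nu$.*

**(a)** *If $\sum_ih_i>\varepsilon(q)\sum_ih_i^+$, then $\pi(q)\cdot h>0$.*

**(b)** *If $Q^*(\sigma)\ge k-2$ and $q$ is an equilibrium with $\mu(q)\le k+1$, then $\mu(q)\ge Q^*(\sigma)-3D/\nu$.*

**Proof.** In the Appendix. ∎

Our first comparative statics result places no restriction on party influence.

**Proposition 2.** *Let $T\subseteq[0,\bar\sigma]$ be a nondegenerate compact interval.*

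**(a)** *If $Q^*\le k-2$ on $T$, then $W$ is single-peaked and differentiable on $T$. Its derivative is $\theta(J_F-J_A)$, evaluated at the equilibrium. This is positive below the peak and negative above it.*

**(b)** *If at each $\sigma\in T$ some equilibrium has $\mu(q)\ge k+1$, then $W$ is single-troughed on $T$. The hypothesis holds whenever $Q^*>k+1+3D/\nu$ on $T$.*

**Proof.** In the Appendix. ∎

Thus, once polarization starts to hurt a group that is behind, it continues to do so while the group remains behind. Once it starts to help a group that is ahead, it continues to do so while the group remains ahead.

### 3.2. Impact of the quota

Proposition 2 does not cover close votes, or changes in polarization that move the group from behind to ahead. A small gap in influence lets us treat both.

**[Assumption 3]** $\displaystyle |I_F-I_A|>\frac3\nu\Big(1+\frac D\nu\Big)B.$

If all attainable probabilities lie in $[\eta,1-\eta]$, then $\nu\ge(n-2)\eta(1-\eta)$ and $D\le n$. Assumption 3 then holds whenever $|I_F-I_A|/\max\{I_F,I_A\}>C_\eta/n$, for a constant $C_\eta$ depending only on $\eta$.

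**Proposition 3.** *Consider any network and any quota satisfying Assumptions 1–3. Exactly one of the following cases applies.*

**(a)** *$Q^*<k-2$ throughout $[0,\bar\sigma]$. Then $W$ is single-peaked on $[0,\bar\sigma]$.*

**(b)** *$Q^*>k+1$ throughout $[0,\bar\sigma]$. Then $W$ is single-troughed on $[0,\bar\sigma]$.*

**(c)** *$Q^*(\sigma)\in[k-2,k+1]$ for some $\sigma\in[0,\bar\sigma]$. Then $W$ is strictly increasing on all of $[0,\bar\sigma]$ if $I_F>I_A$, and strictly decreasing on all of $[0,\bar\sigma]$ if $I_F<I_A$.*

**Proof outline.** Near the quota, pivot probabilities are almost equal, so $J_F-J_A$ has the sign of $I_F-I_A$. Lemma 2(b) ensures that the equilibrium expected vote is near the quota when $Q^*$ is. Lemma 1 then carries this sign to the rest of the interval. The Appendix gives the full proof. ∎

By (2), the applicable case can be identified without solving the quota problem. The first example below shows that the turning points occur and that Assumption 3 is of the right order. The second illustrates its size.

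**Example 1.** Take the empty network, so that $I_F-I_A$ is the seat margin $\gamma=|F|-|A|$. Fix $\gamma$ and $c=2k-1-n$, and let $n$ grow. Let $\xi=2\theta\sigma$ range over $[0,3/5]$, and choose positive budgets with $u(M)=o(n^{-3/2})$. The Appendix shows that
$$\sqrt n\,\big(W-\tfrac12\big)\longrightarrow\kappa\,\frac{\gamma\xi-c}{\sqrt{1-\xi^2}},\tag{3}$$
where $\kappa$ is the standard normal density at zero. The derivative of the limit has the sign of $\gamma-c\xi$. Also, $Q^*=k-\frac12+\frac12(\gamma\xi-c)+o(1)$, and the right side of Assumption 3 tends to $75/8$. For large $n$ we obtain the following.

- If $(\gamma,c)=(10,19)$, case (a) applies and the peak tends to $\xi=10/19$. Beyond the peak, polarization hurts the group although its ally is more influential.
- If $(\gamma,c)=(-10,-19)$, case (b) applies and the trough tends to $\xi=10/19$. Beyond the trough, polarization helps the group although its ally is less influential.
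- If $(\gamma,c)=(1,2)$, then $Q^*\in[k-2,k+1]$ throughout, but $W$ is not monotone. So part (c) would be false if the right side of Assumption 3 were divided by ten.

**Example 2.** Suppose $n=435$, all attainable probabilities lie in $[\frac14,\frac34]$, and the budget buys at most 20 expected votes. Then $\nu>81$ and $\frac3\nu(1+\frac D\nu)<0.05$. Proposition 3 applies, for every quota, whenever the weaker party has at most 95 percent of the stronger party's influence.

## 4. Affective polarization

Now let each legislator lose $\alpha\ge0$ for every member of the other party who votes as she does. Unlike DLR, we retain the cross-party links. Put $\tilde\alpha=2\theta\alpha$. Let $C_{ij}=1$ if $i$ and $j$ belong to different parties, and $C_{ij}=0$ otherwise. Equation (1) holds with $X$ replaced by
$$X^\alpha=(\mathrm{Id}-\beta G+\tilde\alpha C)^{-1}.$$
This matrix can have negative entries. Denote the corresponding party influences by $I^\alpha_P$, and keep $X$ and $I_P$ for their values at $\alpha=0$.

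Let $Z$ be the $2\times2$ matrix with entries $Z_{PP'}=\sum_{i\in P,\,j\in P'}X_{ij}$. The entry $Z_{PP'}$ measures the total susceptibility of party $P$ to party $P'$. Define
$$\Delta(\alpha)=1+\tilde\alpha(Z_{FA}+Z_{AF})-\tilde\alpha^2\det Z.$$

**[Assumption 4]** $\Delta(\alpha)>0$, and Assumption 2 holds with $X^\alpha$ in place of $X$.

**Lemma 3.** *If $\Delta(\alpha)>0$, then $X^\alpha$ exists and $I_F^\alpha-I_A^\alpha=(I_F-I_A)/\Delta(\alpha)$.*

**Proof.** In the Appendix. ∎

Without cross-party links, this is DLR's formula, and affective polarization widens any influence gap. With such links, $\Delta'(0)>0$, so it first narrows the gap.

**Proposition 4.** *Fix $\alpha$ satisfying Assumption 4. Lemma 2 and Propositions 1–3 hold when all quantities, including those in Assumption 3, are computed from $X^\alpha$. In case (c) of Proposition 3, $W$ is increasing in $\sigma$ if and only if $I_F>I_A$.*

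**Proof.** The proofs of those results use the form (1), interiority, and the invertibility of $X$. They do not use the signs of its entries. The last claim follows from Lemma 3. ∎

Finally, we vary affective polarization itself. Voting probabilities now move along a curve, and the proof must account for the direction in which it bends.

**Proposition 5.** *Fix $\sigma$. Let $T$ be a compact interval of values of $\alpha$ satisfying Assumption 4, at each of which some equilibrium has $\mu(q)\ge k+1$. Suppose that either*

**(i)** *$I_F>I_A$ and $\sigma>0$; or*

**(ii)** *$k\ge n/2$, $Z_{FF}\ge Z_{FA}$ and $Z_{AA}\ge Z_{AF}$.*

*Then the equilibrium winning probability is single-troughed in $\alpha$ on $T$.*

**Proof.** In the Appendix. ∎

The inequalities on $Z$ say that each party is at least as susceptible to itself as to its rival. They hold automatically without cross-party links. Proposition 5 also yields a threshold property when $0\in T$. If some level in $T$ benefits the group relative to $\alpha=0$, then so does every higher level in $T$.

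## 5. Conclusion

Under a voting quota, the effect of ideological polarization depends on relative influence and on whether the group is behind or ahead. Given a small influence gap, DLR's criterion holds globally as soon as some admissible level of polarization makes the vote close. Otherwise the winning probability is single-peaked for a group that is behind and single-troughed for a group that is ahead.

Two cases remain unclassified. One is a close vote between parties whose influence gap violates Assumption 3. The other is the effect of changing affective polarization outside the conditions of Proposition 5, in particular for a group that is behind.

## APPENDIX

### Two published results

**Darroch's theorem** (Darroch, 1964). Every mode of a sum of independent Bernoulli variables with parameters in $(0,1)$ differs from the mean by less than one.

By Newton's inequalities, the mass function of such a sum is strictly log-concave on its support. It therefore strictly increases up to its first mode and strictly decreases after its last.

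**Gårding's theorem** (Gårding, 1959; see also Caffarelli, Nirenberg and Spruck, 1985). Let $e_r$ be the elementary symmetric polynomial of degree $r$ in $N\ge r$ variables. The set
$$\Gamma_r=\{\lambda\in\mathbb R^N:e_1(\lambda)>0,\dots,e_r(\lambda)>0\}$$
is an open convex cone and a connected component of $\{e_r\ne0\}$. For $\lambda\in\Gamma_r$ and $z\in\mathbb R^N$, the polynomial $t\mapsto e_r(z+t\lambda)$ has only real roots.

### Proof of Lemma 1

*Step 1.* We first recall a standard consequence of Gårding's theorem. If $r\ge2$, $\lambda\in\Gamma_r$, $z\ne0$ and $\nabla e_r(\lambda)\cdot z=0$, then
$$z^\top\nabla^2e_r(\lambda)z<0.\tag{4}$$
Real-rootedness and homogeneity give $e_r(\lambda+tz)=e_r(\lambda)\prod_{l=1}^r(1+ta_l)$ with real $a_l$. The first derivative vanishes at $t=0$, so $\sum_la_l=0$. The second derivative there is therefore $-e_r(\lambda)\sum_la_l^2$.

Suppose all $a_l$ are zero. Then $e_r(t\lambda\pm z)=t^re_r(\lambda)>0$ for all $t>0$. The points $t\lambda\pm z$ lie in $\Gamma_r$ for large $t$, and hence, by connectedness, for all $t>0$. So both $z$ and $-z$ lie in the closure of $\Gamma_r$. This gives $e_1(z)=0$ and $e_2(z)\ge0$. Thus $\|z\|^2=e_1(z)^2-2e_2(z)\le0$, a contradiction. This proves (4).

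*Step 2.* Suppose $\mu(q)\le k-2$, so that $k\ge3$. Put
$$r=n-k+2,\qquad w_i=\frac{1-q_i}{q_i},\qquad \Pi=\prod_iq_i,\qquad\lambda=(-1,w_1,\dots,w_n).$$
Give the first coordinate of $\lambda$ the index $0$. With $p_j=\Pr(S=j)$, we have $p_{n-j}=\Pi e_j(w)$. Hence
$$\Pi e_j(\lambda)=\Pi\big(e_j(w)-e_{j-1}(w)\big)=p_{n-j}-p_{n-j+1}.$$
By Darroch's theorem, every mode of $S$ is at most $k-2$. Therefore $p_{k-2}>p_{k-1}>\dots>p_n$, and $\lambda\in\Gamma_r$.

*Step 3.* The pure second derivatives of $e_r$ vanish. For distinct $i,j\ge1$, with the convention $e_{-1}=0$,
$$\Pi\,\partial_0\partial_ie_r(\lambda)=\Pi e_{r-2}(w_{-i})=q_i\pi_i,$$
$$\Pi\,\partial_i\partial_je_r(\lambda)=\Pi\big(e_{r-2}(w_{-ij})-e_{r-3}(w_{-ij})\big)=q_iq_jH_{ij}.$$
For $z=(z_0,h_1/q_1,\dots,h_n/q_n)$, it follows that
$$\Pi\,z^\top\nabla^2e_r(\lambda)z=h^\top Hh+2z_0\,\pi\cdot h=h^\top Hh.$$
Since $\partial_0e_r(\lambda)=e_{r-1}(w)>0$, we can choose $z_0$ so that $\nabla e_r(\lambda)\cdot z=0$. Inequality (4) gives $h^\top Hh<0$.

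*Step 4.* Suppose $\mu(q)\ge k+1$. We have $\Pr(S\ge k)=1-\Pr(n-S\ge n-k+1)$, and $n-S$ has mean at most $(n-k+1)-2$. Apply the first case to $\mathbf 1-q$ with quota $n-k+1$. ∎

### Proof of Lemma 2

(a) Let $U$ be a sum of $N\geq1$ independent Bernoulli variables with parameters $q_l\in(0,1)$, mean $\mu'$ and variance $V$. We claim that, for every integer $d$,
$$\Pr(U=d)\ge\Big(1-\frac{(d-\mu')^+}{V}\Big)\Pr(U=d-1).\tag{5}$$
This is trivial if $d\le0$ or $d-\mu'\ge V$. The latter case includes $d>N$, because $V\le N-\mu'$.

Otherwise define $t\ge1$ by $1/t=1-(d-\mu')^+/V$. Replace each $q_l$ by $tq_l/(1-q_l+tq_l)$. The new mass function at $j$ is proportional to $t^j\Pr(U=j)$. The new mean is
$$\mu'+\sum_l\frac{q_l(1-q_l)(t-1)}{1-q_l+tq_l}\ \ge\ \mu'+V(1-1/t)\ \ge\ d.$$
By Darroch's theorem, every new mode is at least $d$. Thus $t\Pr(U=d)\ge\Pr(U=d-1)$, which is (5).

Now take $U=S_{-ij}$. Its mean lies in $[\mu(q)-2,\mu(q)]$ and its variance is at least $\nu$. Apply (5) to $U$ with $d=k-1$, and to $n-2-U$ with $d=n-k$. Both $k-1-\mu'$ and $\mu'-k+2$ are at most $|\mu(q)-k+\frac12|+\frac32$. So each of $\Pr(U=k-2)$ and $\Pr(U=k-1)$ is at least $1-\varepsilon(q)$ times the other.

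Both $\pi_i$ and $\pi_j$ are convex combinations of these two probabilities. Hence $\pi_i\ge(1-\varepsilon(q))\pi_{\max}$ for all $i$, where $\pi_{\max}=\max_j\pi_j$. Consequently,
$$\pi\cdot h=\pi_{\max}\sum_ih_i-\sum_i(\pi_{\max}-\pi_i)h_i\ \ge\ \pi_{\max}\Big(\sum_ih_i-\varepsilon(q)\sum_ih_i^+\Big)>0.$$

(b) Let $q'\in K(\sigma)$ attain $Q^*(\sigma)$, and put $h=q'-q$. Optimality of $q$ gives $\pi(q)\cdot h\le0$. Suppose, contrary to the claim, that $\sum_ih_i>3D/\nu$.

Let $q''$ be the first point on the segment from $q$ to $q'$ with $\mu\ge k-2$. Then $\mu(q'')\in[k-2,k+1]$, so $\varepsilon(q'')\le3/\nu$. Since $\sum_ih_i^+\le D$, part (a) gives $\pi(q'')\cdot h>0$. If $q''=q$, this contradicts optimality. Otherwise it contradicts (SC) on the segment from $q$ to $q''$. ∎

### Proof of Proposition 2

(a) Take distinct $\sigma_0,\sigma_1\in T$, with equilibria $q^0,q^1$ and utility vectors $y^0,y^1\in Y$. For $t\in(0,1)$, let $\sigma_t,q^t,y^t$ be the corresponding convex combinations. Then $q^t\in K(\sigma_t)$. If $q^0\ne q^1$, (SC) gives
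$$W(\sigma_t)\ge\mathcal P(q^t)>\min\{W(\sigma_0),W(\sigma_1)\}.$$

If $q^0=q^1$, then $y^0-y^1=(\sigma_1-\sigma_0)s$, which has no zero coordinate. So $y^t$ is strictly positive. By strict convexity of $u^{-1}$, it also costs less than $M$. Thus $q^t=q^0$ is interior to $K(\sigma_t)$. Since $\pi\neq0$, we again have $W(\sigma_t)>\mathcal P(q^0)=W(\sigma_0)$. Hence $W$ is single-peaked.

The maximizer over the fixed compact set $Y$ is unique by Proposition 1. The envelope theorem gives $W'=\theta\,\pi\cdot b=\theta(J_F-J_A)$, with one-sided derivatives at the ends of $T$.

Suppose $\pi\cdot b=0$ at the equilibrium $q$ for some $\sigma\in T$. Because $K(\sigma')=K(\sigma)+\theta(\sigma'-\sigma)b$, we have $\pi\cdot(q'-q)\le0$ for every $\sigma'\in T$ and $q'\in K(\sigma')$. By (SC), $\sigma$ maximizes $W$ on $T$. So $W'$ can vanish only at the peak.

(b) We use the following observation here and in the later proofs.

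**(E)** *Let $W$ be continuous on a compact interval. Suppose that for each interior point $t$ there is a smooth function $\varphi\le W$, defined near $t$, with $\varphi(t)=W(t)$ and either $\varphi'(t)\ne0$ or $\varphi''(t)>0$. Then $W$ is single-troughed.*

Indeed, $W$ has no interior local maximum. On each compact subinterval, its maximum is therefore attained only at an endpoint. This is strict quasi-convexity.

At an interior $\sigma\in T$, choose an equilibrium with $\mu(q)\ge k+1$. Let $\varphi$ be the winning probability as polarization varies with those payments held fixed. If $\varphi'(\sigma)=\theta\,\pi\cdot b=0$, then $\varphi''(\sigma)=\theta^2b^\top Hb>0$ by Lemma 1, since $b\ne0$. So (E) applies. The last sentence of part (b) follows from Lemma 2(b). ∎

### Proof of Proposition 3

The cases are mutually exclusive, and they are exhaustive because $Q^*$ is continuous. Part (a) follows from Proposition 2(a).

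For the rest, assume $I_F>I_A$, so that $Q^*$ is strictly increasing. If $I_F<I_A$, the same argument applies with the parameter $\bar\sigma-\sigma$ and the direction $-b$.

*Step 1.* Suppose $Q^*(\sigma)\ge k-2$, and let $q$ be an equilibrium with $\mu(q)\le k+1$. Lemma 2(b) gives $\mu(q)\ge k-2-3D/\nu$. Therefore $\varepsilon(q)\le\frac3\nu(1+\frac D\nu)$. By Assumption 3,
$$\sum_ib_i=I_F-I_A>\varepsilon(q)B\ge\varepsilon(q)\sum_ib_i^+.$$
Lemma 2(a) gives $\pi\cdot b>0$.

*Step 2.* Consider the interval on which $Q^*\ge k-2$. At an interior point, take any equilibrium $q$ and define $\varphi$ as in the preceding proof. If $\mu(q)\le k+1$, Step 1 gives $\varphi'>0$. Otherwise Lemma 1 gives $\varphi'\neq0$ or $\varphi''>0$. By (E), $W$ is single-troughed on this interval. This proves (b).

*Step 3.* In case (c), let $\sigma_1$ be the smallest $\sigma$ with $Q^*(\sigma)\ge k-2$. Then $Q^*(\sigma_1)\le k+1$. By Step 1, every equilibrium at $\sigma_1$ has $\pi\cdot b>0$.

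If $\sigma_1<\bar\sigma$, holding the payments fixed shows that $W>W(\sigma_1)$ immediately to the right of $\sigma_1$. The decreasing phase in Step 2 is therefore empty, and $W$ strictly increases on $[\sigma_1,\bar\sigma]$.

If $\sigma_1>0$, then $Q^*\le k-2$ on $[0,\sigma_1]$, and Proposition 2(a) applies there. Since $J_F-J_A>0$ at $\sigma_1$, the peak on that interval is $\sigma_1$. So $W$ strictly increases on $[0,\sigma_1]$ as well. ∎

### Details of Example 1

Every $\pi_i$ is at most one, so payments change $\mathcal P$ by at most $\theta nu(M)=o(n^{-1/2})$. We may ignore them in proving (3).

Pair $N=(n-|\gamma|)/2$ members of each party. The paired legislators' vote total $S'$ is a sum of $N$ independent, identically distributed variables of span one. It is symmetric about $N$ and has variance $V=N(1-\xi^2)/2$. By the local central limit theorem, $\Pr(S'=N+l)\sim\kappa/\sqrt V$ for each fixed integer $l$. Symmetry then gives
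$$\Pr(S'\ge N+l)=\tfrac12-\big(l-\tfrac12\big)\frac{\kappa}{\sqrt V}+o(n^{-1/2}).$$
Averaging over the votes of the $|\gamma|$ unpaired legislators yields
$$\mathcal P=\tfrac12+\big(\mu-k+\tfrac12\big)\frac\kappa{\sqrt V}+o(n^{-1/2}).$$
Since $\mu-k+\frac12=(\gamma\xi-c)/2$, this proves (3).

Moreover, $\nu/n\to4/25$, $B/n\to1/2$ and $D\to0$, which gives the limit $75/8$. In the first two cases, the rescaled functions are single-peaked or single-troughed and converge pointwise to a function of the same shape. Their turning points therefore converge to its turning point, $\gamma/c$. In the third case, the limit is larger at $\xi=1/2$ than at either endpoint. ∎

### Proof of Lemma 3

Let $E$ be the $n\times2$ matrix whose columns are the indicator vectors of $F$ and $A$. Put
$$R=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Lambda=RZ=\begin{pmatrix}Z_{AF}&Z_{AA}\\Z_{FF}&Z_{FA}\end{pmatrix},\qquad \tau=Z_{AF}+Z_{FA}.$$
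Then $C=ERE^\top$, $Z=E^\top XE$, and $\mathbf 1^\top\Lambda=(I_F,I_A)$. By Sylvester's determinant identity,
$$\det(\mathrm{Id}+\tilde\alpha XC)=\det(\mathrm{Id}+\tilde\alpha\Lambda)=\Delta(\alpha).$$
So $X^\alpha$ exists.

Fix $m$. Write $x=q-\frac12\mathbf 1$, $x^0=\theta X(u(m)+\sigma s)$, and $z=(z_F,z_A)^\top=E^\top x^0$. The voting equations are $x=x^0-\tilde\alpha XERE^\top x$. Multiplying by $RE^\top$ and solving gives
$$RE^\top x=(\mathrm{Id}+\tilde\alpha\Lambda)^{-1}Rz,\qquad x=x^0-\tilde\alpha XE(\mathrm{Id}+\tilde\alpha\Lambda)^{-1}Rz.\tag{6}$$
The inverse equals $\big((1+\tilde\alpha\tau)\mathrm{Id}-\tilde\alpha\Lambda\big)/\Delta(\alpha)$. Summing the two coordinates of the first identity gives
$$\mu(q)-\frac n2=\frac{z_F+z_A-\tilde\alpha\ell}{\Delta(\alpha)},\qquad \ell=(Z_{AA}-Z_{AF})z_F+(Z_{FF}-Z_{FA})z_A.\tag{7}$$

We can write
$$z=z^u+\theta\sigma\,(Z_{FF}-Z_{FA},\ Z_{AF}-Z_{AA})^\top,\qquad z^u=\theta E^\top Xu(m)\ge0.$$
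The terms in $\sigma$ cancel in $\ell$. They contribute $\theta\sigma(I_F-I_A)$ to $z_F+z_A$. Differentiating (7) in $\sigma$ proves the formula. ∎

### Proof of Proposition 5

Keep the preceding notation. The matrix $\Lambda$ is nonnegative with positive off-diagonal entries. It therefore has real eigenvalues $\rho_+>\rho_-$, with $\rho_+>0$ and $\rho_-<\min\{Z_{AF},Z_{FA}\}$. Choose corresponding eigenvectors $v_+$ and $v_-$, with $v_+$ strictly positive. Since $\Delta=(1+\tilde\alpha\rho_+)(1+\tilde\alpha\rho_-)$, we have $1+\tilde\alpha\rho_->0$ on $T$. Thus
$$\zeta=\frac{\tilde\alpha}{1+\tilde\alpha\rho_-}\ge0$$
is a smooth, strictly increasing reparametrization of $T$.

Fix an interior point of $T$, and choose equilibrium payments $m$ there with $\mu(q)\ge k+1$. Write $Rz=c_+v_++c_-v_-$. Applying $\mathbf 1^\top(\Lambda-\rho_-\mathrm{Id})$ gives
$$c_+(\rho_+-\rho_-)\,\mathbf 1^\top v_+=(I_A-\rho_-)z_F+(I_F-\rho_-)z_A=\ell+\rho_+(z_F+z_A).\tag{8}$$

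We claim that $c_+>0$.

- Under (i), the contribution of $z^u$ to (8) is nonnegative, because $I_F,I_A>\rho_-$. The contribution of $\sigma$ is $\rho_+\theta\sigma(I_F-I_A)>0$.
- Under (ii), $\ell\ge0$, because it depends only on $z^u$ and has nonnegative coefficients. Also $\mu(q)>n/2$, so (7) gives $z_F+z_A>\tilde\alpha\ell\ge0$. Hence (8) is positive.

Now hold $m$ fixed and vary $\zeta$. Equation (6) becomes
$$x(\zeta)=x^0-c_+\frac{\zeta}{1+(\rho_+-\rho_-)\zeta}\,XEv_+-c_-\zeta\,XEv_-.$$
The vector $XEv_+$ is strictly positive, and the displayed fraction has a negative second derivative. So every coordinate of $x''(\zeta)$ is positive.

Let $\varphi(\zeta)=\mathcal P(\frac12\mathbf 1+x(\zeta))$. It is bounded above by the equilibrium winning probability and equals it at the chosen point. If $\varphi'=\pi\cdot x'=0$ there, then
$$\varphi''=x'^\top Hx'+\pi\cdot x''>0.$$
The first term is nonnegative by Lemma 1, and the second is positive. Observation (E) completes the proof. ∎
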